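# A short proof of the variational characterization of essentially strictly convex functions on reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Volle and Hiriart-Urruty proved that a proper weakly lower-semicontinuous function $J$ on a reflexive Banach space is essentially strictly convex if and only if it is "adequate". The latter means that $\operatorname{dom}\partial J^*$ is nonempty and open, that it consists exactly of the linear forms $p$ for which $J-p$ has a minimizer, and that this minimizer is unique. This note gives a direct proof of both implications from textbook facts. To obtain convexity, we take the affine minorant of $J$ which is highest at a given point among those whose slope lies in a given ball, and we find its point of contact with $J$ by intersecting nested weakly compact sets. No differentiability of $J^*$, relaxation formula, measure theory or monotone operator theory is used. The same intersection argument recovers the known formula for $\partial J^*$ on the interior of $\operatorname{dom}J^*$.

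*Keywords:* Reflexive Banach space, adequate function, essentially strictly convex function, tilted minimization, affine minorant, Tchebychev set.

## 1. Introduction and setting of the problem

Throughout, $X$ is a real reflexive Banach space and $B^*$ is the closed unit ball of its dual $X^*$. The function $J:X\to\mathbb R\cup\{+\infty\}$ is proper and weakly lower-semicontinuous, but is not assumed to be convex. We write $\Gamma(X)$ for the class of proper lower-semicontinuous convex functions on $X$. For $p\in X^*$, put

$$J^*(p)=\sup_{u\in X}\big(\langle p,u\rangle-J(u)\big),\qquad MJ(p)=\operatorname{argmin}(J-p).$$

Thus $u\in MJ(p)$ means $p\in\partial J(u)$. The set $\operatorname{dom}MJ=\{p: MJ(p)\neq\emptyset\}$ is contained in $\operatorname{dom}J^*$. When $J^*(p)$ is finite,

$$\ell_p:=\langle p,\cdot\rangle-J^*(p)$$

is the greatest affine minorant of $J$ with slope $p$, and $MJ(p)$ is the contact set $\{J=\ell_p\}$.

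Our subject is [VHU, Theorem 1], restated as Theorem 1 below, which reads the essential strict convexity of $J$ from the mapping $MJ$. The original proof goes through the essential smoothness of $J^*$. It combines a relaxation formula for $\varepsilon$-minimizers ([LV], [HULV]), an upper-semicontinuity theorem of Moreau, a convexity criterion going back to Soloviov [So], and the duality theory of [BBC].

Ruf and Schmidt [RS, Theorem 2] deduce the result from a theorem on locally convex spaces. They represent $J^{**}$ by probability measures, show that $J=J^{**}$ on $\operatorname{dom}\partial J^{**}$, and extend this equality by the Brøndsted–Rockafellar theorem [BR]. They also use the local boundedness theorem for maximal monotone operators and its converse. Related convexity criteria can be found in [VHZ], [SR] and [CHP].

The proof given here constructs affine minorants of $J$ directly, and never examines $J^{**}$ or its subdifferential. Besides the identity $\|v\|=\max_{p\in B^*}\langle p,v\rangle$, it uses four standard facts (see, e.g., [Za]).

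- **(F1)** Closed balls of $X$ and $X^*$ are weakly compact. Hence a proper weakly lower-semicontinuous function on $X$ which is coercive (it tends to $+\infty$ with $\|x\|$) has weakly compact sublevel sets and attains its infimum.
- **(F2)** A proper lower-semicontinuous convex function on a Banach space is continuous on the interior of its domain.
- **(F3)** If $J\in\Gamma(X)$, then $J$ has a continuous affine minorant and $\partial J^*=MJ$.
- **(F4)** (Sum rule.) If $J\in\Gamma(X)$, $k:X\to\mathbb R$ is convex and continuous, and $u$ minimizes $J+k$, then some $p\in\partial J(u)$ satisfies $-p\in\partial k(u)$. In particular, $p\in\lambda B^*$ if $k$ is $\lambda$-Lipschitz.

The last two serve only for the implication in which $J$ is already known to be convex. We begin with a classical estimate, which also appears in the proof of [VHU, Proposition 1].

**Proposition 1.** *Let $q\in\operatorname{int}(\operatorname{dom}J^*)$. Then $J-q$ has weakly compact sublevel sets, and $MJ$ is bounded on a neighborhood of $q$.*

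PROOF. By (F2), there are $\alpha>0$ and $r\in\mathbb R$ with $J^*\le r$ on $q+2\alpha B^*$. Let $p\in q+\alpha B^*$. For $e\in\alpha B^*$ we have $J(u)\ge\langle p+e,u\rangle-r$, and maximizing over $e$ gives

$$J(u)-\langle p,u\rangle\ge\alpha\|u\|-r\quad\text{for all }u\in X. \tag{1}$$

With $p=q$, the first claim follows from (F1). Now fix $a\in\operatorname{dom}J$. If $u\in MJ(p)$, then (1) yields

$$\alpha\|u\|-r\le J(a)-\langle p,a\rangle\le J(a)+(\|q\|_*+\alpha)\|a\|,$$

a bound independent of $p$. □

## 2. "Adequate" functions and essential strict convexity

The two notions to be compared come from [VHU] and [BBC], respectively.

**Definition.**

- $J$ is *adequate* if $\operatorname{dom}MJ=\operatorname{dom}\partial J^*$, this set is nonempty and open, and $MJ(p)$ is a singleton for each $p$ in it.
- $J$ is *essentially strictly convex* if $J\in\Gamma(X)$, $J$ is strictly convex on each convex subset of $\operatorname{dom}\partial J$, and each point of $\operatorname{dom}MJ$ has a neighborhood whose image under $MJ$ is bounded.

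Our main tool is the next proposition. It is an optimality condition in the spirit of Danskin's theorem [Da], obtained without computing a derivative. We do not assume that $MJ(p)$ is nonempty, nor that $p$ is interior to $\operatorname{dom}J^*$.

**Proposition 2.** *Let $x\in X$, let $K\subset X^*$ be convex, and let $p\in K$ maximize $\langle\cdot,x\rangle-J^*$ over $K$. Then, for each $q\in K\cap\operatorname{int}(\operatorname{dom}J^*)$, there is $u\in MJ(p)$ such that*

$$\langle q,x-u\rangle\le\langle p,x-u\rangle. \tag{2}$$

PROOF. Since $J^*(q)$ is finite, so is $J^*(p)$. The assumption on $p$ says that no affine minorant of $J$ with slope in $K$ exceeds $\ell_p$ at $x$. For $0<t\le1$, set

$$C_t=\{u\in X:\ J(u)\le \ell_p(u)+t\langle q-p,u-x\rangle+t^2\}.$$

The affine function on the right has slope $(1-t)p+tq\in K$ and takes the value $\ell_p(x)+t^2$ at $x$. It is therefore not a minorant of $J$, so $C_t\ne\emptyset$.

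Since $J\ge\ell_p$, a point $u$ belongs to $C_t$ if and only if

$$0\le\frac{J(u)-\ell_p(u)}{t}\le\langle q-p,u-x\rangle+t. \tag{3}$$

This shows that $C_s\subset C_t$ for $s<t$. All these sets are weakly closed, and $C_1$, a sublevel set of $J-q$, is weakly compact by Proposition 1. Hence they have a common point $u$. Letting $t\to0$ in (3), we obtain both $J(u)=\ell_p(u)$ and (2). □

We can now prove the theorem of Volle and Hiriart-Urruty.

**Theorem 1.** *Let $X$ be a reflexive Banach space and let $J:X\to\mathbb R\cup\{+\infty\}$ be proper and weakly lower-semicontinuous. Then $J$ is adequate if and only if it is essentially strictly convex.*

PROOF. Subtracting a continuous affine function from $J$ translates the argument of $MJ$ and of $\partial J^*$, and affects neither property. In particular, given $p_0\in\operatorname{dom}J^*$, we may replace $J$ by $J-\ell_{p_0}$ and so assume that $p_0=0$ and $J\ge0$. We call this *normalizing at $p_0$*.

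(SUFFICIENCY) Let $J$ be essentially strictly convex. By (F3), $MJ=\partial J^*$. Each $MJ(p)$ is a convex subset of $\operatorname{dom}\partial J$ on which $J$ is affine, so it has at most one point. It remains to show that $\operatorname{dom}MJ$ is nonempty and open.

Suppose that $J\ge0$, and let $x\in X$ and $\lambda>0$. By (F1), $J+\lambda\|\cdot-x\|$ has a minimizer $u$. Using (F4), and comparing the values at $u$ and $x$, we get

$$u\in MJ(\lambda B^*)\quad\text{and}\quad J(x)\ge\lambda\|x-u\|. \tag{4}$$

By (F3) we can normalize at some point, and (4) then shows that $\operatorname{dom}MJ\neq\emptyset$.

Next, normalize at an arbitrary point of $\operatorname{dom}MJ$. Local boundedness provides $\lambda,R>0$ such that $\|u\|\le R$ for all $u\in MJ(\lambda B^*)$. By (4), $J(x)\ge\lambda(\|x\|-R)$ for every $x$. Hence, whenever $\|q\|_*<\lambda$, the function $J-q$ is coercive and has a minimizer. Thus $\operatorname{dom}MJ$ is open.

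(NECESSITY) Let $J$ be adequate. The set $U=\operatorname{dom}MJ$ is open, so $U\subset\operatorname{int}(\operatorname{dom}J^*)$. Normalize at a point of $U$, so that $0\in U$ and $J\ge0$.

Fix $x\in X$ and a real number $c<J(x)$. By lower semicontinuity, $J>c$ on a ball with center $x$ and some radius $\rho>0$. Choose $\lambda>0$ with $\lambda\rho\ge c$. Since $J\ge0$,

$$J(u)+\lambda\|x-u\|\ge c\quad\text{for all }u\in X. \tag{5}$$

The function $\langle\cdot,x\rangle-J^*$ is weakly upper-semicontinuous, being an infimum of continuous affine functions. It therefore attains its maximum over $K=\lambda B^*$ at some $p$. Proposition 2 with $q=0$ shows that $MJ(p)\neq\emptyset$. So $p\in U$, and $MJ(p)$ is a singleton $\{u\}$.

By Proposition 2 again, this one point $u$ satisfies (2) for every $q\in K\cap U$. As $U$ is open, $p$ is a local maximizer of the linear function $\langle\cdot,x-u\rangle$ on the convex set $K$, hence a global one. This means that $\langle p,x-u\rangle=\lambda\|x-u\|$. By (5),

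$$\ell_p(x)=\ell_p(u)+\langle p,x-u\rangle=J(u)+\lambda\|x-u\|\ge c. \tag{6}$$

Since $x$ and $c<J(x)$ were arbitrary, $J$ is the supremum of its continuous affine minorants. Therefore $J\in\Gamma(X)$.

Now let $a\ne b$ lie in a convex subset of $\operatorname{dom}\partial J$, let $z=(1-t)a+tb$ with $0<t<1$, and pick $q\in\partial J(z)$. Since $z$ is the only minimizer of $J-q$,

$$J(a)>J(z)+\langle q,a-z\rangle,\qquad J(b)>J(z)+\langle q,b-z\rangle.$$

It follows that $(1-t)J(a)+tJ(b)>J(z)$. Finally, $MJ$ is locally bounded on $U$ by Proposition 1. □

**Remark 1.** The necessity part does not use the equality $\operatorname{dom}MJ=\operatorname{dom}\partial J^*$. Under the assumptions of Theorem 1, this equality can thus be dropped from the definition of an adequate function. Openness cannot be dropped. On $\mathbb R$, the nonconvex function $J(x)=|x|+\min(|x|,1)$ has $\operatorname{dom}MJ=\operatorname{dom}\partial J^*=[-1,1]$, and $MJ(p)=\{0\}$ on this interval.

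**Remark 2.** Several ideas in the proof have earlier sources.

- The penalty $\lambda\|x-\cdot\|$ is that of the classical Pasch–Hausdorff Lipschitz regularization.
- The pair $(u,p)$ in (6) is a saddle point of $(v,q)\mapsto J(v)+\langle q,x-v\rangle$ on $X\times\lambda B^*$. That uniqueness of minimizers can replace convexity is the principle behind Ricceri's minimax theorems [Ri]. Those theorems assume compact sublevel sets for every value of the second variable. Here $\lambda B^*$ need not even lie in $\operatorname{dom}J^*$, and Proposition 2 needs compactness only at the comparison slope $q$.
- Statement (4) is an elementary reflexive version of the Brøndsted–Rockafellar argument [BR]. The openness deduced from it is a special case of a known property of maximal monotone operators ([Ro], [Ph]).

## 3. The subdifferential of the conjugate and Tchebychev sets

We close with two known results which follow quickly. Formula (7) below is [VHU, Theorem B] (see also [RS, Corollary 1]). It is an ingredient of both earlier proofs, whereas here it is a by-product.

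**Corollary 1.** *Let $X$ and $J$ be as in Theorem 1. Then*

$$\partial J^*(p)=\overline{\operatorname{co}}\,MJ(p)\quad\text{for all }p\in\operatorname{int}(\operatorname{dom}J^*). \tag{7}$$

PROOF. If $u\in MJ(p)$, then $J^*(q)\ge\langle q,u\rangle-J(u)=J^*(p)+\langle q-p,u\rangle$ for all $q$. So the closed convex set $\partial J^*(p)$ contains $\overline{\operatorname{co}}\,MJ(p)$.

Conversely, if $x\in\partial J^*(p)$, then $p$ maximizes $\langle\cdot,x\rangle-J^*$ over $K=X^*$. Given $e\in X^*$, apply Proposition 2 with $q=p+\varepsilon e$ and $\varepsilon>0$ small. We get $u\in MJ(p)$ with $\langle e,x\rangle\le\langle e,u\rangle$. Since $e$ is arbitrary, the separation theorem gives $x\in\overline{\operatorname{co}}\,MJ(p)$. □

**Corollary 2** (Klee [Kl])**.** *Let $S$ be a nonempty weakly closed subset of a Hilbert space. If every point of the space has exactly one nearest point in $S$, then $S$ is convex.*

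PROOF. Let $J=\frac12\|\cdot\|^2$ on $S$ and $J=+\infty$ elsewhere. This function is proper and weakly lower-semicontinuous, and $MJ(p)$ is the set of nearest points to $p$ in $S$. Thus $MJ$ is everywhere single-valued. Since $MJ(p)\subset\partial J^*(p)$ for every $p$, the function $J$ is adequate. By Theorem 1, $S=\operatorname{dom}J$ is convex. □
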